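\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\wh}{\widehat}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\unit}{\sqrt{(T \ln A)/2}}
\newcommand{\contrib}[1]{\paragraph{Contributions of this section.} \emph{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{oracle}{Oracle}

\title{The Exact Price of Learning on Advantage Functions: \\ A Threshold at One Third}
\author{Claude}
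\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jonckheere, Mignacco, and Stoltz showed that adversarial learning on advantage functions
achieves a regret of order $H^2\sqrt{T \ln A}$ in adversarial Markov decision processes [MDPs]
with $T$ episodes of length $H$, with $A$ actions, and with any number of states.
We determine how far this bound can be improved, leading constant included.
Suppose that the learner observes the exact advantage functions of its policies, and locates each value
in an interval covering a fraction $w$ of its range.
The best regret bound of the form $C\unit$ then has $C = \bigl(\min\{w,1/3\}+o(1)\bigr)H^2$ as $H \to \infty$.
Thus, to leading order, locating values to within a third of their range is worth nothing,
while below this threshold the regret is proportional to the uncertainty.
With advantage functions alone, the optimal constant is $1/3$. A closed-form, state-by-state update attains it,
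whereas the constant of exponential weights is exactly $1/2$.
The lower bound holds for all strategies, even randomized ones that pool information across states,
observe their trajectories, and know all reward functions in advance.
The sharp constant is obtained with polynomially many actions in $T$. For every $A \geq 2$ and $T \geq 2H\ln A$, we also show that
the minimax regret is of order $\min\bigl\{HT,\,(wH^2+H^{3/2})\sqrt{T\ln A}\bigr\}$.
\end{abstract}

\section{Introduction}

In this article, we study the limits of \texttt{Adv2}, the approach to policy optimization of \citet{JMS25}.
It runs an adversarial-learning strategy at each stage and state, and feeds it with the advantage functions
supplied by an oracle. Their Theorem~1 bounds the regret by $H(H+1)B_{T,A}$, whatever the number of states,
where $B_{T,A}$ is the regret bound of the strategy for rewards of unit range.
They obtain the same guarantee when $Q$--values replace advantage functions.

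The two kinds of feedback differ by one number per stage and state, the value function, which does not affect the
comparison between actions. We show that this number nonetheless governs the minimax regret,
and we compute how the leading term depends on the accuracy with which it is known.

\subsection{Brief literature review}

\paragraph{Reductions to adversarial learning.}
State-by-state learning on $Q$--values goes back to \citet{ED09}, and underlies the episodic analyses
of \citet{Shani20} and \citet{Cai20}. \citet{JMS25} allow general strategies and advantage functions;
\citet{Tiapkin25} use this version with estimated transition kernels.
In plain adversarial learning, $\unit$ is attained by exponential weights and is asymptotically optimal
\citep[Theorems~2.2 and~3.7]{CBL06}. This does not settle the question for MDPs, where the rewards fed to
different stages are tied by the Bellman equations.

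\paragraph{Better dependence on the horizon.}
With known kernels, occupancy-measure methods achieve a regret of order $H\sqrt{T\ln(SA)}$ for $S$ states \citep{ZN13}.
\citet{SCM26} achieve $H^{3/2}\sqrt{T\ln A}$ by policy optimization with a variance bonus.
Related devices are the dilated bonuses of \citet{LWL21} and \citet{CLR22}, and the regularized $Q$--functions of \citet{LT26}.
These devices propagate an auxiliary function through the true or estimated dynamics,
an operation that the oracle of \texttt{Adv2} does not offer.

\paragraph{Lower bounds.}
The largest lower bound that we know of for our setting is of order $H^{3/2}\sqrt{T\ln A}$.
It embeds a problem of prediction with experts into a tree \citep[Theorem~C.2]{SCM26},
and is tight when the kernels are known.
\citet[Appendix~H]{LRCM26} give a lower bound for a restricted class of local algorithms under bandit feedback.

\paragraph{Baselines.}
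\citet{Chung21} and \citet{Mei22} show that a baseline changes the dynamics of stochastic policy-gradient methods.
Our question is different: advantages are exact here, and we ask what information the baseline carries.

\subsection{Contributions and outline of this article}

Section~\ref{sec:setting} introduces an oracle with a width $w\in[0,1]$, which ranges from exact $Q$--values ($w=0$)
to advantage functions alone ($w=1$). It also states the main result: the optimal leading constant is $\min\{w,1/3\}$.

Section~\ref{sec:upper} gives a strategy attaining this constant, and Section~\ref{sec:lower} proves the matching lower bound.
The latter is our core result. For fixed $w>0$, it exceeds the earlier lower bound by a factor of order $\sqrt{H}$.
For large $H$, it shows that advantage functions allow the bound $H(H+1)\unit$, the best that Theorem~1 of \citet{JMS25} can give,
to be divided by $3$ and by no more.

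\paragraph{Extension: any number of actions.}
The sharp lower bound uses many actions. Section~\ref{sec:anyA} covers every $A\geq 2$, up to a universal constant.

\paragraph{The special case of exponential weights.}
Section~\ref{sec:exp} shows that their leading constant is $1/2$ under the best constant learning rates.
\citet{JMS25} recommend trying other updates for empirical reasons; our results add a worst-case reason.
Section~\ref{sec:future} lists what remains open.

\section{Setting and aims}
\label{sec:setting}

\paragraph{Setting.}
We write $[n]=\{1,\ldots,n\}$. An MDP has a finite state space $\cS$, an action space $\cA$ of size $A\geq2$,
an initial state $s_1$, and unknown transition kernels $(\cT_h)_{h\in[H-1]}$.
Reward functions $r_{t,h}:\cS\times\cA\to[0,1]$, for episodes $t\in[T]$ and stages $h\in[H]$, are fixed before play begins.
The value of a policy $\bpi=(\pi_h)_{h\in[H]}$ in episode $t$ is
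\[
V^{\bpi}_{t,h}(s)=\E^{\bpi}\Biggl[\,\sum_{j=h}^H r_{t,j}(s_j,a_j)\,\Bigg|\,s_h=s\Biggr]\in[0,L_h]\,,
\qquad\mbox{where}\qquad L_h=H-h+1\,.
\]
The $Q$--value $Q^{\bpi}_{t,h}(s,a)$ is defined by also imposing $a_h=a$.
In episode $t$, the learner picks a policy $\bpi_t$, follows it, and observes the trajectory and its rewards.
We drop the superscript when $\bpi=\bpi_t$, and denote the advantage function by $A_{t,h}(s,a)=Q_{t,h}(s,a)-V_{t,h}(s)$.
The regret is
\begin{equation}
\label{eq:regret}
R_T=\max_{\bpi}\sum_{t=1}^T\bigl(V^{\bpi}_{t,1}(s_1)-V_{t,1}(s_1)\bigr)
=\max_{\bpi}\sum_{t=1}^T\E^{\bpi}\Biggl[\,\sum_{h=1}^H A_{t,h}(s_h,a_h)\Biggr],
\end{equation}
where the second equality is the performance difference lemma \citep{KL02}; see \citet[Lemma~1]{JMS25}.

\begin{oracle}[of width $w$]
After episode $t$, the learner receives, for all $h\in[H]$ and $s\in\cS$, the exact vector $A_{t,h}(s,\,\cdot\,)$
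and a number $\wh V_{t,h}(s)$ such that
\[
\bigl|\wh V_{t,h}(s)-V_{t,h}(s)\bigr|\leq wL_h/2\,.
\]
\end{oracle}

Equivalently, the learner receives $\wh Q_{t,h}(s,\,\cdot\,)$, equal to $Q_{t,h}(s,\,\cdot\,)$ plus an offset
common to all actions and of size at most $wL_h/2$.
The case $w=0$ is the oracle of \citet{JMS25}. For $w=1$, the constant answer $\wh V_{t,h}=L_h/2$ is allowed,
and the oracle then provides just what \texttt{Adv2} uses.

\paragraph{Aim.}
An environment consists of kernels, reward functions, and a rule for choosing the offsets.
A strategy knows $\cS,\cA,H,T,w$, may randomize, and may use all past observations in any measurable way.
As the bound of \citet{JMS25} does not depend on $\cS$, we study
\[
R^\star(H,A,T,w)=\sup_{\cS}\ \inf_{\mathrm{strategies}}\ \sup_{\mathrm{environments}}\E[R_T]
\qquad\mbox{and}\qquad
C^\star(H,w)=\sup_{A\geq2,\ T\geq1}\frac{R^\star(H,A,T,w)}{\unit}\,.
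\]
The following statement combines Theorems~\ref{th:upper} and~\ref{th:lower} below.

\begin{theorem}
\label{th:main}
Let $\sigma_w=\min\{w,1/3\}$. For all $H\geq4$ and $w\in[0,1]$,
\[
\sigma_w\,(H-2)(H-3)\ \leq\ C^\star(H,w)\ \leq\ H(H+1)\sqrt{\sigma_w^2+\frac{13}{H+1}}\,.
\]
In particular, $C^\star(H,w)/H^2\to\min\{w,1/3\}$ as $H\to\infty$, uniformly in $w$.
\end{theorem}

\section{Methodology: adversarial learning on curved advantage functions}
\label{sec:upper}

\contrib{We replace the advantage $Q-V$ by $F(Q)-F(V)$, for a slightly concave function $F$.
This quantity depends on $V$, so we use its largest value compatible with the feedback.}

\subsection{The strategy and its regret bound}

Let $\overline\sigma^{\,2}=\sigma_w^2+13/(H+1)$ and $\eta=\sqrt{2\ln A/(\overline\sigma^{\,2}T)}$, and define
\[
F(x)=x+\kappa\,x(1-x)\,,\qquad\mbox{where}\quad \kappa=\eta \ \mbox{ if } w\leq1/3\,,\qquad \kappa=\eta/3 \ \mbox{ if } w>1/3\,.
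\]
Fix $t,h,s$ and let $\alpha(a)=A_{t,h}(s,a)/L_h$. Since $Q$--values lie in $[0,L_h]$, the normalized value
$V_{t,h}(s)/L_h$ belongs to the interval $[-\min\alpha,\ 1-\max\alpha]\subseteq[0,1]$.
If $w>1/3$, let $[v^-,v^+]$ be this interval. If $w\leq1/3$, let $[v^-,v^+]$ be its intersection with
the interval of length $w$ centered at $\wh V_{t,h}(s)/L_h$. Set
\begin{equation}
\label{eq:G}
G_{t,h}(s,a)=\max_{v\in[v^-,v^+]}\Bigl\{F\bigl(v+\alpha(a)\bigr)-F(v)\Bigr\}
=\alpha(a)\Bigl(1+\kappa\bigl(1-2v(a)-\alpha(a)\bigr)\Bigr)\,,
\end{equation}
where $v(a)=v^-$ if $\alpha(a)>0$ and $v(a)=v^+$ otherwise.
The strategy starts from the uniform policy and updates
\begin{equation}
\label{eq:update}
\pi_{t+1,h}(a|s)=\frac{\pi_{t,h}(a|s)\,\exp\bigl(\eta\,G_{t,h}(s,a)\bigr)}{Z_{t,h}(s)}\,,
\end{equation}
where $Z_{t,h}(s)$ is the normalizing constant. For $w>1/3$, it uses advantage functions only.

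\begin{theorem}
\label{th:upper}
For all $H\geq1$, $A\geq2$, $T\geq1$, $w\in[0,1]$, and in every environment, the strategy~\eqref{eq:update} satisfies
\[
R_T\leq H(H+1)\,\overline\sigma\,\unit\,.
\]
\end{theorem}

The proof relies on two lemmas. The first shows that curvature costs at most $\kappa H/4$ per episode.

\begin{lemma}[Curved performance difference]
\label{lm:PDL}
For all policies $\bpi$ and episodes $t$,
\[
V^{\bpi}_{t,1}(s_1)-V_{t,1}(s_1)\leq\frac{\kappa H}{4}+\E^{\bpi}\Biggl[\,\sum_{h=1}^H L_h\,G_{t,h}(s_h,a_h)\Biggr].
\]
\end{lemma}

\begin{proof}
Let $F_h(x)=L_hF(x/L_h)$. By the Bellman equation, $Q_{t,h}(s,a)/L_h$ is a convex combination of $r_{t,h}(s,a)$,
with weight $1/L_h$, and of the $V_{t,h+1}(s')/L_{h+1}$, with weights $\cT_h(s'|s,a)L_{h+1}/L_h$.
As $F$ is concave and $F(r)\geq r$ on $[0,1]$,
\[
F_h\bigl(Q_{t,h}(s,a)\bigr)\geq r_{t,h}(s,a)+\sum_{s'\in\cS}\cT_h(s'|s,a)\,F_{h+1}\bigl(V_{t,h+1}(s')\bigr)\,,
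\]
where the sum is absent for $h=H$. By~\eqref{eq:G}, we also have
$L_hG_{t,h}(s,a)\geq F_h\bigl(Q_{t,h}(s,a)\bigr)-F_h\bigl(V_{t,h}(s)\bigr)$.
We combine these inequalities, take expectations under $\bpi$, and telescope over $h$.
The expectation in the lemma is therefore at least $V^{\bpi}_{t,1}(s_1)-F_1\bigl(V_{t,1}(s_1)\bigr)$.
Finally, $F_1(x)\leq x+\kappa H/4$.
\end{proof}

The second lemma shows what curvature saves. Without it, Hoeffding's lemma would give the bound $\eta^2/8$.

\begin{lemma}
\label{lm:Z}
If $\eta\leq1/6$, then $\ln Z_{t,h}(s)\leq\eta^2\sigma_w^2(1+6\eta)/2$.
\end{lemma}

\begin{proof}
We omit $t,h,s$ and write $\langle\,\cdot\,\rangle$ for averages over $a\sim\pi_{t,h}(\,\cdot\,|s)$.
Let $x=\langle\alpha^2\rangle^{1/2}$. Since $\langle\alpha\rangle=0$, the positive and negative parts of $\alpha$ both have mean
$\langle|\alpha|\rangle/2$. Hence
\[
\langle G\rangle=\kappa\Bigl((v^+-v^-)\langle|\alpha|\rangle-x^2\Bigr)\leq\kappa\Bigl((v^+-v^-)\,x-x^2\Bigr)\,.
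\]
If $w\leq1/3$, we use $v^+-v^-\leq w$ and $\kappa=\eta$.
If $w>1/3$, we use $\kappa=\eta/3$ and $v^+-v^-\leq1-2x$, which holds because a standard deviation is at most half the range.
In both cases,
\[
\langle G\rangle\leq\eta\,(\sigma_w x-x^2)\,.
\]
Both $v(a)$ and $v(a)+\alpha(a)$ lie in $[0,1]$, so~\eqref{eq:G} gives $|G|\leq(1+\eta)|\alpha|\leq7/6$.
The power series of the exponential gives $\mathrm{e}^y\leq1+y+y^2/\bigl(2(1-|y|/3)\bigr)$ for $|y|<3$.
Moreover, $(1+\eta)^2/(1-7\eta/18)\leq1+3\eta$ for $\eta\leq1/6$. Therefore,
\[
\ln Z\leq Z-1\leq\eta\langle G\rangle+\frac{\eta^2(1+3\eta)x^2}{2}
\leq\eta^2\left(\sigma_w x-\frac{1-3\eta}{2}\,x^2\right)
\leq\frac{\eta^2\sigma_w^2}{2(1-3\eta)}\,.
\]
We conclude with $1/(1-3\eta)\leq1+6\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The claimed bound equals $H(H+1)\,\eta\,\overline\sigma^{\,2}T/2$. As $R_T\leq HT$, we may assume that
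$\eta\,\overline\sigma^{\,2}<2/(H+1)$. This entails $\eta<2/13<1/6$ and $6\eta\sigma_w^2\leq12/(H+1)$.
Unrolling~\eqref{eq:update} in the inequality $\pi_{T+1,h}(a|s)\leq1$ yields
$\eta\sum_t G_{t,h}(s,a)\leq\ln A+\sum_t\ln Z_{t,h}(s)$ for all $h,s,a$.
The law of $(s_h,a_h)$ under $\bpi$ does not depend on $t$, so the two lemmas and $\kappa\leq\eta$ give
\[
R_T\leq\frac{H(H+1)}{2}\left(\frac{\ln A}{\eta}+\frac{\eta T}{2}\Bigl(\sigma_w^2+6\eta\sigma_w^2+\frac{1}{H+1}\Bigr)\right)
\leq\frac{H(H+1)}{2}\left(\frac{\ln A}{\eta}+\frac{\eta\,\overline\sigma^{\,2}T}{2}\right).
\]
It remains to substitute the value of $\eta$.
\end{proof}

\subsection{Comments}

The constant $1/3$ cannot be obtained by adding up worst-case regrets of individual states.
Each of them can be close to $L_h\unit$, and $\sum_h L_h=H(H+1)/2$.
Theorem~\ref{th:upper} shows that the learner can prevent these worst cases from occurring at all stages together.

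The correction in~\eqref{eq:G} is related to the second-order correction of \texttt{Prod} \citep{CBMS07}.
The telescoping in Lemma~\ref{lm:PDL} plays the role that variance identities play in \citet{CLR22} and \citet{SCM26}.

\section{Core result: a matching lower bound for all strategies}
\label{sec:lower}

\contrib{We stack $H-3$ hard problems of prediction with experts along the trajectories of a single policy,
while keeping all values within their ranges.}

\begin{theorem}
\label{th:lower}
For all $H\geq4$, $w\in(0,1]$, and $\epsilon>0$, there exists $n$ such that, whenever $T\geq n$ and $T^n\leq A\leq\mathrm{e}^{T/n}$,
\[
R^\star(H,A,T,w)\geq(\sigma_w-\epsilon)\,(H-2)(H-3)\,\unit\,.
\]
This holds even if all reward functions are disclosed before the first episode.
\end{theorem}

\paragraph{Idea of the construction.}
Take $w\geq1/3$ and rescale values to $[0,1]$. Each state has one good action, worth either $2/3$ or $1/3$ in a given episode.
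When it is worth $2/3$, every other action is worth $0$ or $2/3$ at random, so the state is worth about $1/3$.
When it is worth $1/3$, every other action is worth $1/3$ or $1$, so the state is worth about $2/3$.
In both cases, the advantages look like independent signs times $1/3$, and the good action shows only through a small bias in its sign.
The value of the state ranges over $\{1/3,2/3\}$, just as the value of its good action does.
It can therefore serve as the value of a good action one stage earlier, and the pattern can be repeated.

The difficulty is that values also depend on the learner's policies, and that the oracle returns exact real numbers.
We must show that neither reveals the good actions.

\subsection{A random environment}
\label{sec:env}

Let $K=H-3$. The parameters are $\beta\in(0,1]$, positive numbers $b,c,\gamma$, and an integer $N$.
In Sections~\ref{sec:lower} and~\ref{sec:anyA}, $o(1)$ refers to $N\to\infty$ with all other parameters fixed, uniformly over strategies.

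\paragraph{Types.}
Let $\rho=(1-\beta)/(1+\beta)$. Consider the Markov kernel on $\{-1,+1\}$ that sends $-1$ to $+1$ surely,
and $+1$ to $-1$ with probability $\rho$. It preserves the distribution with mean $\beta$.
Let $M$ and $\nu$ be the $T$--fold products of this kernel and of this distribution.
The elements $u=(u_t)_{t\in[T]}$ of the support $\cU$ of $\nu$ are called types. We have
\begin{equation}
\label{eq:M}
\nu M=\nu\qquad\mbox{and}\qquad\sum_{u'}M(u,u')\,u'_t=1-\rho-\rho\,u_t\,.
\end{equation}
Set $y_0=m_0=0$, and then $y_k=kb-\rho\,y_{k-1}$ and $m_k=m_{k-1}-(1-\rho)\,y_{k-1}$. By induction, $0\leq y_k\leq kb$.
We will choose the parameters so that
\begin{equation}
\label{eq:cond}
\forall k\in[K],\qquad |m_k|+y_k+k(c+2\gamma)\leq\frac{k+1}{2}
\qquad\mbox{and}\qquad y_k+k\gamma\leq\frac{w(k+2)}{2}\,.
\end{equation}

\paragraph{States and rewards.}
Besides $s_1$, there are $K$ layers of $N$ decision states each, and a pool of absorbing states $\omega\in\{0,1\}^T$.
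In episode $t$, the pool state $\omega$ pays $\omega_t$ at every stage, and all other states pay $1/2$.
These reward functions involve no randomness, so we may assume that the learner knows them.

Layer $k$ is associated with stage $h=H-1-k$, for which $L_h=k+2$. Layers are thus visited in the order $K,K-1,\ldots,1$.
Policies and values at a decision state refer to its associated stage, which we omit from the notation.
A centered value is a value minus $L_h/2$.

\paragraph{Hidden variables.}
Each decision state $s$ receives the following variables, independently of each other and across states:
\begin{itemize}
\item a uniformly distributed good action $a^\star(s)$, written $a^\star$ when $s$ is clear, and a type $u(s)\sim\nu$;
\item for all $t\in[T]$ and $a\in\cA$, a fair sign $U_t(s,a)$ and a variable $\xi_t(s,a)$ with density
$f(x)=\cos^2(\pi x/2)\,\ind{|x|\leq1}$.
\end{itemize}
This is the classical density of least Fisher information on an interval \citep[see][]{Bickel81}.
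Since $\int|f'|=2$, shifting it by $x$ changes it by at most $|x|$ in total variation.
For $s$ in layer $k$, define
\begin{align*}
g_t(s,a)&=\gamma\,\xi_t(s,a)+\begin{cases}b\,u_t(s)&\mbox{if }a=a^\star,\\ c\,U_t(s,a)&\mbox{if }a\ne a^\star,\end{cases}\\
o_t(s)&=y_k\,u_t(s)+k\gamma\,\xi_t(s,a^\star)\,,\\
q_t(s,a)&=m_k+k\,g_t(s,a)-o_t(s)\,.
\end{align*}
The $q_t(s,a)$ are the intended centered $Q$--values. By~\eqref{eq:M}, if $s$ has type $u$,
\begin{equation}
\label{eq:consistent}
q_t(s,a^\star)=m_k+(kb-y_k)\,u_t=\sum_{u'}M(u,u')\bigl(m_{k-1}-y_{k-1}u'_t\bigr)\,.
\end{equation}

\paragraph{Transitions.}
At stage $1$, every action in $s_1$ draws $u'\sim\nu$ and leads to a uniformly chosen state of type $u'$ in layer $K$.
From a state $s$ of layer $k$, at its associated stage:
\begin{itemize}
\item an action $a\ne a^\star$ leads to a pool state $\omega$ whose bits are independent, with
$\P(\omega_t=1)=1/2+q_t(s,a)/(k+1)$, which lies in $[0,1]$ by~\eqref{eq:cond};
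\item if $k\geq2$, the action $a^\star$ draws $u'\sim M\bigl(u(s),\,\cdot\,\bigr)$ and leads to a uniformly chosen state of type $u'$ in layer $k-1$.
\end{itemize}
All remaining transitions from non-pool states lead to a uniformly chosen pool state.
This covers the good actions of layer $1$, states taken at other stages, and draws of a type absent from the next layer.

\paragraph{Values and oracle.}
For $a\ne a^\star$, the centered $Q$--value of $(s,a)$ is exactly $q_t(s,a)$.
The centered $Q$--value of $a^\star$ depends on $\bpi_t$, but depends on $s$ only through its layer $k$ and its type $u$.
We write it as
\[
q_t(s,a^\star)+k\,\delta_{t,k}(u)\,.
\]
This defines the defects $\delta_k=\bigl(\delta_{t,k}(u)\bigr)_{t,u}$; for a type absent from layer $k$, we set them to $0$.
We have $\delta_1=0$. In general $|\delta_{t,k}(u)|\leq1$, because the centered $Q$--value of $a^\star$ lies in $[-k/2,k/2]$,
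and so does $q_t(s,a^\star)$ by~\eqref{eq:cond} and~\eqref{eq:consistent}.

At a decision state, the oracle uses the offset $o_t(s)$, which is allowed by~\eqref{eq:cond}.
It thus returns $\wh Q_t(s,a)=(k+2)/2+m_k+k\,Y_t(s,a)$, where
\begin{equation}
\label{eq:Y}
Y_t(s,a)=g_t(s,a)+\delta_{t,k}\bigl(u(s)\bigr)\,\ind{a=a^\star}\,.
\end{equation}
At all other pairs $(h,s)$, advantages vanish. At $(1,s_1)$, the oracle rounds the value to a nearest multiple of $wH$.
Elsewhere it returns the exact value, $L_h\omega_t$ or $L_h/2$, which the learner already knows.

\subsection{Reduction to a guessing problem at one state}

For a decision state $s$, let
\[
e_t(s)=\sum_{a\ne a^\star}\pi_t(a|s)\bigl(\gamma\,\xi_t(s,a^\star)-g_t(s,a)\bigr)\,.
\]
If $s$ is in layer $k$ and has type $u$, then by~\eqref{eq:Y},
\begin{equation}
\label{eq:adv}
A_t(s,a^\star)=k\sum_{a\ne a^\star}\pi_t(a|s)\bigl(Y_t(s,a^\star)-Y_t(s,a)\bigr)
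=k\bigl(1-\pi_t(a^\star|s)\bigr)\bigl(b\,u_t+\delta_{t,k}(u)\bigr)+k\,e_t(s)\,.
\end{equation}
Subtracting this from the centered $Q$--value of $a^\star$ shows that the centered value of $s$ is
\[
m_k-y_k\,u_t+k\,\pi_t(a^\star|s)\bigl(b\,u_t+\delta_{t,k}(u)\bigr)-k\,e_t(s)\,.
\]
Suppose that every type is present in every layer. Let $p_{t,k}(u)$ and $e_{t,k}(u)$ be the averages of
$\pi_t\bigl(a^\star(s)|s\bigr)$ and $e_t(s)$ over the states of type $u$ in layer $k$.
Averaging the last display and comparing with~\eqref{eq:consistent} gives, for $k<K$,
\begin{equation}
\label{eq:rec}
\delta_{t,k+1}(u)=\frac{k}{k+1}\sum_{u'}M(u,u')\Bigl(p_{t,k}(u')\bigl(b\,u'_t+\delta_{t,k}(u')\bigr)-e_{t,k}(u')\Bigr)\,.
\end{equation}
Under the policy that always plays good actions, the state in each layer has type distributed as $\nu$, and is uniform given its type.
Hence, by~\eqref{eq:regret} and~\eqref{eq:adv},
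\begin{equation}
\label{eq:RT}
R_T\geq\sum_{t=1}^T\sum_{k=1}^K k\sum_u\nu(u)\Bigl(\bigl(1-p_{t,k}(u)\bigr)\bigl(b\,u_t+\delta_{t,k}(u)\bigr)+e_{t,k}(u)\Bigr)\,.
\end{equation}

To control $p_{t,k}$, consider one state $s$ in isolation and a deterministic array $d=\bigl(d_t(u)\bigr)_{t,u}$.
Let $\Psi(d)$ be the largest probability of guessing $a^\star$ from the observations
\[
g_t(s,a)+d_t\bigl(u(s)\bigr)\,\ind{a=a^\star}\,,\qquad t\in[T],\ a\in\cA\,.
\]
Conditioning on $a^\star$ and $u(s)$ and using the shift property of $f$, we get
\begin{equation}
\label{eq:Lip}
\bigl|\Psi(d)-\Psi(d')\bigr|\leq\frac1\gamma\sum_{t=1}^T\sum_u\nu(u)\,\bigl|d_t(u)-d'_t(u)\bigr|\,.
\end{equation}
The next lemma states that, with wide layers, no strategy does better than guessing state by state.
Its proof is in Appendix~\ref{app:local}.

\begin{lemma}
\label{lm:local}
Assume~\eqref{eq:cond}. There exists a sequence $\epsilon_N\to0$ such that, for every strategy, with probability at least $1-\epsilon_N$,
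every type is present in every layer and, for all $t\in[T]$ and $k\in[K]$,
\[
\max_u\bigl|e_{t,k}(u)\bigr|\leq\epsilon_N\qquad\mbox{and}\qquad\sum_u\nu(u)\,p_{t,k}(u)\leq\Psi(\delta_k)+\epsilon_N\,.
\]
\end{lemma}

Since $|R_T|\leq HT$, a deterministic lower bound on $R_T$ on this event also bounds $\E[R_T]$ from below, up to $o(1)$.
For each strategy, some realization of the hidden variables is at least as bad as their average.
Letting $N\to\infty$ therefore turns such a bound into a lower bound on $R^\star$.

\subsection{Proof of Theorem~\ref{th:lower}}

Fix $\gamma\in(0,\sigma_w/4)$ such that $(\sigma_w-2\gamma)\sqrt{1-3\gamma}>\sigma_w-\epsilon$, and take
\[
b=c=\sigma_w-2\gamma\qquad\mbox{and}\qquad\beta=\sqrt{2(1-3\gamma)(\ln A)/T}\leq\sqrt{2/n}\,.
\]
Below, $n$ is taken large enough as a function of $H,w,\epsilon$, and $\gamma$ only.

\paragraph{Step 1: the parameters are admissible.}
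As $\beta\to0$, we have $\rho\to1$, so $m_k\to0$ and $y_k\to b\lceil k/2\rceil\leq b(k+1)/2$.
The limits of the two left-hand sides in~\eqref{eq:cond} are thus respectively at most
\[
(k+1)\Bigl(\frac{3\sigma_w}{2}-\gamma\Bigr)<\frac{k+1}{2}\qquad\mbox{and}\qquad\frac{(k+1)\,\sigma_w}{2}<\frac{w(k+2)}{2}\,.
\]
Hence~\eqref{eq:cond} holds for $n$ large. The first inequality uses $\sigma_w\leq1/3$ and the second uses $\sigma_w\leq w$.

\paragraph{Step 2: without defects, the good action is rarely found.}
When $d=0$, the observations are noisy versions of a $T\times A$ array of independent signs $X_t(a)$,
with mean $\beta$ in column $a^\star$ and mean $0$ elsewhere. Revealing these signs can only help.
Let $\P_a$ be their law when $a^\star=a$, and $\P_0$ the law of fair signs.
The likelihood ratio is $\Lambda_a=\prod_t\bigl(1+\beta X_t(a)\bigr)$.

By Hoeffding's inequality, the event $\sum_tX_t(a)\leq(1+\gamma)\beta T$ fails with $\P_a$--probability at most
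$\exp(-\gamma^2\beta^2T/2)\leq A^{-\gamma^2/2}$. On this event, the bound $\ln(1+x)\leq x-x^2/2+x^3/3$ gives
\[
\ln\Lambda_a\leq(1-3\gamma)\Bigl(1+2\gamma+\frac{2\beta}{3}\Bigr)\ln A\leq(1-\gamma)\ln A
\]
as soon as $\beta\leq9\gamma^2$. Any guess $\wh a$ thus satisfies $\P_a(\wh a=a)\leq A^{-\gamma^2/2}+A^{1-\gamma}\,\P_0(\wh a=a)$.
Averaging over $a$, we obtain, for $n\geq2H/\gamma^2$,
\[
\Psi(0)\leq A^{-\gamma^2/2}+A^{-\gamma}\leq2\,T^{-H}\,.
\]

\paragraph{Step 3: defects stay small.}
We work on the event of Lemma~\ref{lm:local} and let $\overline p_k=\max_t\sum_u\nu(u)\,p_{t,k}(u)$.
From~\eqref{eq:rec}, $\nu M=\nu$, and $|b\,u_t+\delta_{t,k}(u)|\leq2$, we get
\begin{equation}
\label{eq:L1}
\sum_u\nu(u)\,\bigl|\delta_{t,k+1}(u)\bigr|\leq2\,\overline p_k+o(1)\,.
\end{equation}
The lemma and~\eqref{eq:Lip} then give $\overline p_1\leq\Psi(0)+o(1)$ and
$\overline p_{k+1}\leq\Psi(0)+(2T/\gamma)\,\overline p_k+o(1)$. By induction, for all $k\leq H-3$ and for $n$ large,
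\[
\overline p_k\leq k\,(2T/\gamma)^{k-1}\,\Psi(0)+o(1)\leq2H(2/\gamma)^H\,T^{-4}+o(1)\leq1/T+o(1)\,.
\]

\paragraph{Step 4: conclusion.}
We have $\sum_u\nu(u)\,u_t=\beta$. By Step~3 and~\eqref{eq:L1}, each sum over $u$ in~\eqref{eq:RT} is at least $b\beta-3/T-o(1)$. Therefore,
\[
R^\star(H,A,T,w)\geq\frac{K(K+1)}{2}\,(b\beta T-3)
=(H-2)(H-3)\left((\sigma_w-2\gamma)\sqrt{1-3\gamma}\,\unit-\frac32\right).
\]
By the choice of $\gamma$, this exceeds the claimed bound for $n$ large. \qed

\section{Extension: any number of actions}
\label{sec:anyA}

\contrib{With a single type, the same environment gives the order $wH^2\sqrt{T\ln A}$ already for two actions.
This determines the minimax regret up to universal constants.}

\begin{theorem}
\label{th:anyA}
For all $H\geq4$, $A\geq2$, $T\geq\ln A$, and $w\in(0,1]$,
\[
R^\star(H,A,T,w)\geq10^{-5}\min\bigl\{HT,\ wH^2\sqrt{T\ln A}\bigr\}\,.
\]
This holds even if all reward functions are disclosed before the first episode.
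\end{theorem}

\begin{proof}
In Section~\ref{sec:env}, take
\[
\beta=1\,,\qquad\gamma=\frac w5\,,\qquad b=\min\left\{\frac{\gamma}{135}\sqrt{\frac{\ln A}{T}},\ \frac{1}{30H}\right\},\qquad c=5b\,.
\]
The only type is $(1,\ldots,1)$, and we omit it. We have $\rho=0$, $y_k=kb$, and $m_k=-bk(k-1)/2$.
The left-hand sides of~\eqref{eq:cond} are $k\bigl(b(k+11)/2+2\gamma\bigr)\leq k(1/20+2/5)$ and $k(b+\gamma)\leq2kw/5$,
so~\eqref{eq:cond} holds.

We first show that
\begin{equation}
\label{eq:Psi}
\Psi(d)\leq7/10\qquad\mbox{whenever}\qquad|b+d_t|\leq c\ \mbox{ for all }t\,.
\end{equation}
Let $\lambda=c/\gamma\leq\sqrt{(\ln A)/T}/27\leq1/27$, and divide the observations by $\gamma$. Given $a^\star$, they are independent.
Those of actions $a\ne a^\star$ have density $f_0=\bigl(f(\,\cdot-\lambda)+f(\,\cdot+\lambda)\bigr)/2$.
That of $a^\star$ in episode $t$ has density $f_t=f(\,\cdot-x_t)$, for some $|x_t|\leq\lambda$.

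We have $f_t\leq2f_0$. Outside $[-\lambda,\lambda]$, this follows from the unimodality of $f$; inside, from $2f_0\geq2f(2\lambda)\geq1$.
Next, the derivative of $\sqrt f$ has squared $L^2$--norm $\pi^2/4$, so a shift by $x$ moves $\sqrt f$ by at most $\pi|x|/2$ in $L^2$.
By convexity of the squared Hellinger distance,
\[
\int\frac{(f_t-f_0)^2}{f_0}\leq\bigl(1+\sqrt2\bigr)^2\int\Bigl(\sqrt{f_t}-\sqrt{f_0}\Bigr)^2
\leq\bigl(1+\sqrt2\bigr)^2\,\frac{\pi^2}{4}\cdot\frac{(\lambda-x_t)^2+(\lambda+x_t)^2}{2}\leq29\lambda^2\,.
\]
Let $\P_0$ be the law under which all observations have density $f_0$, and $\Lambda_a$ the likelihood ratio of the hypothesis $a^\star=a$.
Then $\E_0[\Lambda_a]=1$ and $\E_0[\Lambda_a^2]\leq(1+29\lambda^2)^T\leq A^{1/25}\leq1+A/25$. Hence
\[
\Psi(d)=\frac1A\,\E_0\Bigl[\max_a\Lambda_a\Bigr]\leq\frac1A+\frac1A\Bigl(\sum_a\E_0\bigl[(\Lambda_a-1)^2\bigr]\Bigr)^{1/2}\leq\frac12+\frac15\,,
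\]
which proves~\eqref{eq:Psi}.

We now work on the event of Lemma~\ref{lm:local}, with $N$ so large that $\epsilon_N\leq\min\{b/4,\,1/20\}$.
We claim that $b-\epsilon_N\leq b+\delta_{t,k}\leq5b$ for all $t$ and $k$. This holds for $k=1$, as $\delta_1=0$.
If it holds for $k$, then~\eqref{eq:Psi} and the lemma give $p_{t,k}\leq7/10+\epsilon_N\leq3/4$. By~\eqref{eq:rec},
\[
b-\epsilon_N\leq b+\delta_{t,k+1}\leq b+\frac34\cdot5b+\epsilon_N\leq5b\,,
\]
which completes the induction. Substituting these bounds into~\eqref{eq:RT} and using $K(K+1)\geq H^2/8$, we get
\[
R^\star(H,A,T,w)\geq\frac{3}{10}\cdot\frac{K(K+1)}{2}\,bT\geq\frac{H^2bT}{60}
=\min\left\{\frac{wH^2\sqrt{T\ln A}}{40500},\ \frac{HT}{1800}\right\}. \qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:rate}
For all $H\geq4$, $A\geq2$, $T\geq2H\ln A$, and $w\in[0,1]$, the minimax regret $R^\star(H,A,T,w)$ lies between two positive universal multiples of
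\[
\min\Bigl\{HT,\ \bigl(wH^2+H^{3/2}\bigr)\sqrt{T\ln A}\Bigr\}\,.
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{th:upper} and $R_T\leq HT$.
For such $T$ and with enough states, \citet[Theorem~C.2]{SCM26} show that every strategy suffers, in some environment,
a regret of at least a universal constant times $H^{3/2}\sqrt{T\ln A}$,
even if it knows the kernels and sees each reward function after its episode.
Such a strategy can simulate the exact oracle, so this bound applies to $R^\star$. We combine it with Theorem~\ref{th:anyA}.
\end{proof}

Thus, for large $T$, the order $H^{3/2}\sqrt{T\ln A}$ available with known kernels is attainable from the oracle exactly when $w=O(H^{-1/2})$.

\section{The special case of exponential weights: a suboptimal constant}
\label{sec:exp}

\contrib{We compute the optimal constant for the standard update. It is strictly larger than the constant of Theorem~\ref{th:upper},
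for every $w$, as soon as $H\geq93$.}

Exponential weights with rates $\eta_1,\ldots,\eta_H\geq0$ play
$\pi_{t,h}(a|s)\propto\exp\bigl(\eta_h\sum_{\tau<t}A_{\tau,h}(s,a)\bigr)$.
Feeding them with $Q$--values gives the same policies, so $w$ plays no role. The following result is proved in Appendix~\ref{app:exp}.

\begin{theorem}
\label{th:exp}
For all $H\geq1$, the regret of exponential weights satisfies
\[
\sup_{A\geq2,\ T\geq1}\ \inf_{\eta_1,\ldots,\eta_H}\ \sup_{\cS,\ \mathrm{environments}}\ \frac{R_T}{\unit}=\frac{H(H+1)}{2}\,.
\]
\end{theorem}

The factor $3$ between $H(H+1)$ and $C^\star(H,1)\sim H^2/3$ therefore has two sources.
A factor $2$ is routine: the advantages at a state span an interval of length at most $L_h$, rather than $2L_h$.
The remaining factor $3/2$ requires a different update.

\section{Future research directions}
\label{sec:future}

Theorem~\ref{th:main} identifies the best leading constant in a bound valid for all $S$, $A$, and $T$. It leaves two finer questions open.

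First, Theorem~\ref{th:lower} needs $A$ to be at least polynomial in $T$.
When $T\to\infty$ before $A\to\infty$, Corollary~\ref{cor:rate} gives the order of magnitude,
but we do not know whether the constant is still $\min\{w,1/3\}$.

Second, the state spaces in Theorems~\ref{th:lower} and~\ref{th:anyA} are at least exponentially large in $T$.
We do not know how many states are needed to force the same regret on all strategies.

\appendix

\section{Proof of Lemma~\ref{lm:local} (reduction to one state)}
\label{app:local}

The states interact only through quantities that can be described, after rounding, with $O(\ln N)$ bits.
We take a union bound over these descriptions, as in the description-length method of adaptive data analysis \citep{Dwork15},
and absorb the rounding errors into the noise $\xi$.
Implicit constants may depend on all parameters except $N$, but not on the strategy.
We condition on the internal randomness of the strategy, and extend the strategy arbitrarily to inputs that cannot occur.

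\paragraph{Step 1: fixing the side information.}
Apart from the $Y_t$, the only informative observations are the $T$ trajectories and the $T$ rounded values at $(1,s_1)$.
Call this side information $z$. As there are $S=1+KN+2^T$ states, it takes at most $(SA)^{HT}(2+1/w)^T=O(N^{HT})$ values.

For a fixed $z$, consider the forced run in which the strategy is shown the side information prescribed by $z$,
together with the true observations~\eqref{eq:Y} for the policies that it picks.
The actual run coincides with the forced run for the realized $z$.
It is thus enough to show that, in each forced run, the conclusions of the lemma fail with probability $O(N^{-HT-1})$.

We now fix $z$. Then $\bpi_t=\Pi_t(Y_1,\ldots,Y_{t-1})$ for deterministic maps $\Pi_t$.

\paragraph{Step 2: concentration for prescribed defects.}
Let $\zeta=N^{-HT-2}$, and let $\mathcal D$ be the set of arrays $d=(d_k)_{k\in[K]}$ with entries $d_{t,k}(u)\in\zeta\mathbb Z\cap[-1,1]$.
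Its cardinality is polynomial in $N$. Denote by $\theta$ the collection of all hidden variables.
For $d\in\mathcal D$, define $Y^d_t$ by~\eqref{eq:Y} with $d$ in place of $\delta$.
Let $\bpi^d_t=\Pi_t(Y^d_1,\ldots,Y^d_{t-1})$, and define $e^d_t(s)$ as $e_t(s)$, with $\bpi_t^d$ in place of $\bpi_t$.
All these quantities are functions of $\theta$.

Let $\cS_k$ be layer $k$ and $\cS_{k,u}$ its set of states of type $u$. Let $\cG$ be the set of $\theta$ such that, for all $d,t,k,u$,
\begin{align}
\label{eq:c1}
\bigl|\,|\cS_{k,u}|-N\nu(u)\,\bigr|&\leq N^{2/3}\,,\\
\label{eq:c2}
\Bigl|\sum_{s\in\cS_{k,u}}e^d_t(s)\Bigr|&\leq N^{2/3}\,,\\
\label{eq:c3}
\sum_{s\in\cS_k}\pi^d_t\bigl(a^\star(s)|s\bigr)&\leq N\,\Psi(d_k)+2N^{2/3}\,.
\end{align}
For fixed $d,t,k,u$, each inequality fails with probability at most $2\exp(-N^{1/3}/2)$.
For~\eqref{eq:c1}, this is Hoeffding's inequality.

For~\eqref{eq:c2}, we condition on all hidden variables except $U_t$ and $\xi_t$. This fixes $\bpi^d_t$ and $\cS_{k,u}$.
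The $e^d_t(s)$ are then independent, centered, and bounded in absolute value by $c+2\gamma$, which is at most $1$ by~\eqref{eq:cond}.
Hoeffding's inequality applies again.

For~\eqref{eq:c3}, let $Y^d(s)$ gather all $Y^d_\tau(s,a)$ for $\tau\in[T]$ and $a\in\cA$. It depends only on the hidden variables of $s$.
Given all the $Y^d(s)$, the policy $\bpi^d_t$ is thus fixed and the good actions are independent.
The conditional mean of $\pi^d_t\bigl(a^\star(s)|s\bigr)$ is at most
\[
\psi(s)=\max_a\P\bigl(a^\star(s)=a\,\big|\,Y^d(s)\bigr)\,.
\]
The $\psi(s)$, for $s\in\cS_k$, are independent, lie in $[0,1]$, and have mean $\Psi(d_k)$.
Two one-sided applications of Hoeffding's inequality, the first one conditional, give the claim.

By a union bound, $\P(\theta\notin\cG)$ decreases faster than any power of $N$.

\paragraph{Step 3: absorbing the rounding errors.}
Let $D\in\mathcal D$ be obtained by rounding the true defects of the forced run to nearest grid points.
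Define $\widetilde\theta$ from $\theta$ by replacing, for all $t$, $k$, and $s\in\cS_k$, the variable $\xi_t(s,a^\star)$ with
\[
\widetilde\xi_t(s,a^\star)=\xi_t(s,a^\star)+\frac{\delta_{t,k}\bigl(u(s)\bigr)-D_{t,k}\bigl(u(s)\bigr)}{\gamma}\,.
\]
By~\eqref{eq:Y}, we have exactly $Y_t=Y^D_t(\widetilde\theta\,)$. Consequently,
\begin{equation}
\label{eq:transfer}
\bpi_t=\bpi^D_t(\widetilde\theta\,)\qquad\mbox{and}\qquad\bigl|e_t(s)-e^D_t(s)(\widetilde\theta\,)\bigr|\leq\zeta\,.
\end{equation}

To compare the laws of $\widetilde\theta$ and $\theta$, we condition on all unmodified variables.
We order the $KNT$ variables $\xi_t(s,a^\star)$ by increasing $t$ and, for each $t$, by increasing layer index.
The defect $\delta_{t,k}$ is determined by $\bpi_t$, the types, the good actions, and the variables with index $t$ in layers $1,\ldots,k-1$.
In a forced run, $\bpi_t$ depends on the $\xi_\tau$ only for $\tau<t$.
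Hence the shift applied to each variable is determined by the variables that precede it, and has size at most $\zeta/\gamma$.

Given the preceding modified variables, each modified variable thus has a conditional law within $\zeta/\gamma$ of $f$ in total variation.
Coupling them one at a time shows that the laws of $\widetilde\theta$ and $\theta$ are within $KNT\zeta/\gamma$ in total variation. Therefore,
\[
\P\bigl(\widetilde\theta\notin\cG\bigr)\leq\P(\theta\notin\cG)+KNT\zeta/\gamma=O(N^{-HT-1})\,.
\]

\paragraph{Step 4: conclusion.}
Suppose that $\widetilde\theta\in\cG$. Then \eqref{eq:c1}--\eqref{eq:c3} hold at $\widetilde\theta$ for all $d$, and in particular for $d=D$.
Types and good actions are the same in $\theta$ and $\widetilde\theta$.
By~\eqref{eq:c1}, $|\cS_{k,u}|=\bigl(1+o(1)\bigr)N\nu(u)$, so all types are present for $N$ large.
By~\eqref{eq:c2} and~\eqref{eq:transfer}, $e_{t,k}(u)=o(1)$. Finally, by~\eqref{eq:c3}, \eqref{eq:transfer}, and~\eqref{eq:Lip},
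\[
\sum_u\nu(u)\,p_{t,k}(u)\leq\frac{1+o(1)}{N}\sum_{s\in\cS_k}\pi_t\bigl(a^\star(s)|s\bigr)\leq\Psi(D_k)+o(1)\leq\Psi(\delta_k)+o(1)\,.
\]
All error terms are uniform over $z$ and over strategies. \qed

\section{Proof of Theorem~\ref{th:exp} (exponential weights)}
\label{app:exp}

\paragraph{Upper bound.}
The $Q$--values of stage $h$ lie in $[0,L_h]$. With $\eta_h=\sqrt{8(\ln A)/T}/L_h$, the standard bound
\citep[Theorem~2.2]{CBL06} gives $\sum_tA_{t,h}(s,a)\leq L_h\unit$ for all $s,a$. We sum over $h$ in~\eqref{eq:regret}.

\paragraph{Lower bound.}
Fix $\gamma\in(0,1/4)$ and an odd $A$ with $2A^{-\gamma}<1$. Here, $o(1)$ refers to $T\to\infty$ along even integers, uniformly over the rates.
Let $\lambda_h=\eta_hL_h$ and $\Delta=12H^2\sqrt{(\ln A)/T}$.
Single out action $1$, and split the other actions into two groups of equal size, labeled $+$ and $-$.

An action at stage $h$ can be given any sequence of $Q$--values in $[0,L_h]$:
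it leads to a dedicated absorbing state, and the required total is spread evenly over stages $h,\ldots,H$.
The strategy is deterministic and ignores trajectories. These values may therefore depend on its policies and still be fixed before play begins.

\emph{Case 1: $\lambda_h\geq\Delta$ for some $h$.}
Let a single state be reached at stage $h$, and let actions matter only there.
Give action $1$ the value $L_h/2$, and the two groups the values $L_h\bigl(1\pm(-1)^t\bigr)/2$.
Every action has cumulative value $TL_h/2$. The learner obtains $L_h/2$ in odd episodes. In even episodes, it obtains $L_h/2$ minus
\[
\frac{L_h}{2}\cdot\frac{(A-1)\sinh(\lambda_h/2)}{1+(A-1)\cosh(\lambda_h/2)}\geq\frac{\tanh(\Delta/2)}{3}\,.
\]
Hence $R_T\geq(T/6)\tanh(\Delta/2)=\bigl(1-o(1)\bigr)H^2\sqrt{T\ln A}$, which is more than needed.

\emph{Case 2: $\lambda_h<\Delta$ for all $h$.}
Consider a chain with one state per stage, in which action $1$ pays $1/2$ and moves along the chain.
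Let $b=1/2-\gamma$ and $d_h=\min\bigl\{\Delta,\ (1-\gamma)(\ln A)/(\lambda_hT)\bigr\}$, with $d_h=\Delta$ if $\lambda_h=0$.
Omitting the state, we give the two groups the values
\[
Q_{t,h}(1)-L_h\,d_h\pm(-1)^tL_h\,b\,,
\]
defined episode by episode and backward in $h$. Then
\[
\pi_{t,h}(1)\leq\frac{\mathrm e^{\lambda_hd_hT}}{A-1}\leq2A^{-\gamma}
\qquad\mbox{and}\qquad
A_{t,h}(1)=L_h\bigl(1-\pi_{t,h}(1)\bigr)\Bigl(d_h+b\tanh(\lambda_hb)\,\ind{t\ \mathrm{even}}\Bigr)\,.
\]
In particular, $0\leq A_{t,h}(1)\leq2H\Delta$. As $Q_{t,h}(1)=L_h/2-\sum_{j>h}A_{t,j}(1)$ and $\Delta\to0$,
all prescribed values lie in $[0,L_h]$ for $T$ large. Comparing with the policy that always plays action $1$, we get
\[
R_T\geq\bigl(1-2A^{-\gamma}\bigr)\sum_{h=1}^HL_h\,T\Bigl(d_h+\bigl(1-o(1)\bigr)\frac{\lambda_hb^2}{2}\Bigr)\,.
\]
The factor multiplying $L_h$ is at least $\bigl(1-o(1)\bigr)\,2b\sqrt{1-\gamma}\,\unit$.
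This is immediate if $d_h=\Delta$, and follows from $x+y\geq2\sqrt{xy}$ otherwise.

The left-hand side in Theorem~\ref{th:exp} is therefore at least
$(1-2A^{-\gamma})(1-2\gamma)\sqrt{1-\gamma}\,H(H+1)/2$. We let $A\to\infty$ and then $\gamma\to0$. \qed

\end{document}
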